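# Accelerating Model-Free Optimization When Almost Half of the Cost Samples Are False

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear convergence guarantees for model-free optimization usually require the cost samples to be correct. We show that the accelerated linear rate survives when almost half of them are replaced by arbitrary numbers, at times chosen by an adversary. Our method is deterministic and takes one sample per iteration. For a smooth strongly convex cost in dimension $n$ with condition number $\kappa$, and any fixed fraction of false samples below $1/2$, it reaches accuracy $\rho$ within $O((n\sqrt\kappa+\kappa)\log(1/\rho))$ samples. Convergence is global and exact, and the tuning depends neither on the initial point nor on $\rho$. The threshold $1/2$ is optimal. For $\kappa\le n^2$, the sample bound has the same order as the best one known for error-free samples. The method uses no momentum. It stores gradient estimates only to decide which directions to probe first, so the claimed progress of every step can be checked against later samples.

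## 1 Introduction

Model-free methods minimize a cost that is accessible only through its values. One-point methods, which take a single value per iteration, have been improved by filtering [Chen et al., 2022] and by residual feedback [Zhang et al., 2022]. Carnevale and Notarstefano [2025] keep in memory the latest sample along each of $D$ fixed directions. Their Theorem 1 concerns smooth strongly convex costs, exact samples, and schedules that refresh each direction every $T_{\max}$ iterations. It gives linear convergence to a ball of prescribed radius $\rho$, with a tuning that depends on $\rho$ and on the initial condition. The time constant in that bound is at least of order $T_{\max}\kappa$, where $\kappa$ is the condition number.

Faster rates are known for exact samples. Accelerated methods with finite differences need $O(n\sqrt\kappa\log(1/\rho))$ samples in dimension $n$ [Nesterov and Spokoiny, 2017, Wu et al., 2026]. Cutting planes replace $\sqrt\kappa$ by $\min\{n,\sqrt\kappa\}$ [Obozov and Gasnikov, 2026], and Dorn et al. [2026] prove that $\Omega(n\min\{n,\sqrt\kappa\})$ samples are necessary. Thus the rate leaves little room for improvement. However, none of these guarantees allows a sample to be arbitrarily wrong.

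Search with false answers is classical in one dimension [Rivest et al., 1980, Aslam and Dhagat, 1991]. In higher dimension, regret bounds are available under corrupted first-order feedback [van Erven et al., 2021, Paes Leme et al., 2022, Zhang and Cutkosky, 2025]. For cost samples, Liu and Roberts [2026] handle independent failures by taking medians of repeated evaluations. Repetition is expensive against an adversary, who can concentrate the errors on a few points: protecting every value against $F$ errors multiplies the sample count by $2F+1$.

We prove that the accelerated rate can be retained with any fraction of adversarial samples below $1/2$. To our knowledge, no such guarantee was available for any positive fraction. The result also covers some nonconvex costs and needs no refresh schedule. The table summarizes the comparison for one sample per iteration.

| Result | Samples to halve the error bound | Limit | False samples |
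|---|---|---|---|
| Carnevale and Notarstefano [2025], coordinate directions | $\Omega(n\kappa)$ | ball of radius $\rho$ | none |
| Wu et al. [2026] | $O(n\sqrt\kappa)$ | minimizer | none |
| Obozov and Gasnikov [2026] | $O(n\min\{n,\sqrt\kappa\})$ | minimizer | none |
| Theorem 1 below | $O(n\sqrt\kappa+\kappa)$ | minimizer | any fixed fraction below $1/2$ |

Section 2 describes the problem and the gradient estimator. Section 3 gives the algorithm and the main theorem, which Section 4 proves. Section 5 discusses sharpness and limitations. The lemmas are proved in Appendix A.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $I_n$ is the identity matrix, and $g_{1:k}$ collects the first $k$ entries of $g$. For a polynomial $p$, the sum of the absolute values of its coefficients is $\|p\|_1$. Ties are broken by any fixed rule.

## 2 Problem Setup

We study the problem
$$\min_{\theta\in\mathbb R^n}\ell(\theta)$$
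under the following condition, with $\mu$ and $L$ known.

**Assumption 1.** *The cost $\ell$ is differentiable and $\nabla\ell$ is $L$-Lipschitz. There are $\theta_*\in\mathbb R^n$ and $\mu>0$ such that, with $\ell_*:=\ell(\theta_*)$,*
$$\langle\nabla\ell(\theta),\theta-\theta_*\rangle\ \ge\ \ell(\theta)-\ell_*\ \ge\ \tfrac\mu2\|\theta-\theta_*\|^2\qquad\text{for all }\theta\in\mathbb R^n.\tag{1}$$

Every differentiable $\mu$-strongly convex cost satisfies (1), but (1) does not require convexity. Assumption 1 implies that $\theta_*$ is the unique minimizer and that $\kappa:=L/\mu\ge1$.

At iteration $t=1,2,\dots$, the method selects a point $y_t$ and receives a number $z_t$. The sample is *exact* if $z_t=\ell(y_t)$ and *false* otherwise. The method is not told which samples are false. Their times and values may be chosen with full knowledge of the method and of $\ell$. If a sample is lost, the query is repeated, so $t$ counts received samples.

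The *balance* of a set of samples, denoted by $\mathrm{bal}$, is the number of exact samples minus the number of false ones.

### 2.1 Gradient Estimation Technique

We estimate regularized costs of the form
$$h(\theta)=\ell(\theta)+\tfrac\mu2\|\theta-a\|^2,\tag{2}$$
where $a$ is known. The gradient of $h$ is $2L$-Lipschitz. A sample of $\ell$ becomes a sample of $h$ after adding the known quadratic term.

Fix an integer $q\ge4$, a point $x$, and a matrix $B_m=[b_1\ \cdots\ b_m]$ with orthonormal columns. A *sweep of dimension $m$* takes $D=qm$ samples at
$$x+\epsilon d^j,\qquad d^j:=\sum_{i=1}^m(j/D)^i\,b_i,\qquad j=1,\dots,D.$$
To first order in $\epsilon$, the exact samples are values of a polynomial of degree at most $m$. They can therefore be decoded as a Reed–Solomon word.

The decoder returns a *report* $R=(v,g)\in\mathbb R\times\mathbb R^m$ and a *confidence* $w\in[0,D]$. Given tolerances $\tau_v,\tau_g>0$, the report is *accurate* if
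$$|v-h(x)|\le\tau_v,\qquad\|g-B_m^\top\nabla h(x)\|\le\tau_g.$$
Set $\chi=1$ for an accurate report and $\chi=-1$ otherwise.

**Lemma 1.** *There are an amplitude $\epsilon>0$, depending only on $L,q,m,\tau_v,\tau_g$, and a decoder based on one linear program, such that every sweep satisfies*
$$\mathrm{bal}\le\chi w+2D/q.\tag{3}$$

Appendix A.1 gives the amplitude, the decoder, and the proof. Inequality (3) holds however many samples of the sweep are false.

## 3 Self-Correcting Model-Free Algorithm

### 3.1 Algorithm Design

A descent step comes with a claim about the cost at the new point, and later samples can refute that claim. The usual potential of a momentum method involves $\theta_*$ and offers no such test. We therefore use only descent steps and accelerate by making them cheap.

The method probes nested subspaces of increasing dimension. It moves as soon as it finds a decrease proportional to the dimension used. If it finds none, it stores the estimated gradient, which changes the order in which directions are probed afterward.

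Fix a margin $\eta\in(0,1/2)$ and define
$$q=\lceil24/\eta\rceil,\qquad K=q^3,\qquad N=\lceil16\sqrt\kappa+256q\kappa/n\rceil,\qquad E=nN,$$
$$H=q\lceil\log_2n\rceil+K,\qquad\xi=\frac1{4H},\qquad\Theta=512q^2KE.$$

**Records.** A record consists of a point $x$, an anchor $a$, a radius $r\ge\|x-a\|$, a claim $u\in\mathbb R$, a positive semidefinite memory matrix $M$, and two counters $c_{\rm d},c_{\rm s}$. Its cost $h$ is given by (2), and its scales are
$$\Delta=\mu r^2,\qquad\delta=\Delta/E,\qquad\sigma=\sqrt{8L\delta},\qquad\omega=\delta/(64q).$$
The record is *sound* if $h(x)\le u$.

Let $e_1,\dots,e_n$ be orthonormal eigenvectors of $M$, ordered by nonincreasing eigenvalue. Apply the Gram–Schmidt procedure to $x-a,e_1,\dots,e_n$, discarding zero or dependent vectors. The result is the *frame* $b_1,\dots,b_n$ of the record. It satisfies
$$x-a\in\operatorname{span}\{b_1\},\qquad e_1,\dots,e_k\in\operatorname{span}\{b_1,\dots,b_{\min\{k+1,n\}}\}.\tag{4}$$

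**Visits.** A visit to a record performs up to $H$ sweeps at $x$ in this frame. Sweep $i$ has dimension
$$m_i=\min\{n,2^{\lfloor(i-1)/q\rfloor}\}$$
and tolerances $\tau_v=\xi\omega$, $\tau_g=\xi\sigma$. It returns a report $R_i$ with confidence $w_i$.

For two reports and $k\in\{1,\dots,n\}$, put
$$\operatorname{dist}_k(R,R')=\max\left\{\frac{|v-v'|}\omega,\ \frac{\|g_{1:k}-g'_{1:k}\|}\sigma\right\},$$
with value $+\infty$ if either report has dimension less than $k$. After sweep $i$, each $R\in\{R_1,\dots,R_i\}$ receives the scores
$$S_i(R,k)=\sum_{\substack{j\le i\\ \operatorname{dist}_k(R,R_j)\le2\xi}}w_j\ -\sum_{\substack{j\le i\\ \operatorname{dist}_k(R,R_j)>2\xi}}w_j.$$
The report is *confirmed at level $k$* if $S_i(R,k)\ge Kk$. Scores are nonincreasing in $k$, so it is then confirmed at every lower level.

After sweep $i$, the following rules are checked in order. The first that applies ends the visit with an *action* of the stated *weight*.

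1. **Rejection, weight 1.** Some report confirmed at level 1 has $v>u+4\xi i\,\omega$.
2. **Descent, weight $k$.** For some $k$, a report confirmed at level $k$ has $\|g_{1:k}\|\ge\sigma(\sqrt k+4\xi i)$.
3. **Store, weight $n$.** Some report is confirmed at level $n$.

If none applies after sweep $H$, the visit ends without an action.

**Successors.** A descent or a store creates a new record from the visited one, using the report $(v,g)$ that triggered it. A descent sets
$$x'=x-\frac{\sigma\sqrt k}{2L}\,\frac{B_kg_{1:k}}{\|g_{1:k}\|},\qquad u'=v+\omega-2\delta k,\qquad c_{\rm d}'=c_{\rm d}+k.\tag{5}$$
A store sets
$$M'=M+(B_ng)(B_ng)^\top,\qquad u'=v+\omega,\qquad c_{\rm s}'=c_{\rm s}+1.\tag{6}$$
The other fields are copied. The action then *closes an epoch* in two cases:

- If $\|x'-a\|>r$ or $c_{\rm d}'\ge E$, the radius is doubled. We call this an *expansion*.
- Otherwise, if $c_{\rm s}'=qN$, the radius is halved. We call this a *contraction*.

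In both cases the claim is lowered by $\frac\mu2\|x'-a\|^2$, the anchor is moved to $x'$, and the matrix and counters are reset to zero.

---

**Algorithm 1** Self-Correcting Model-Free Algorithm

**Initialization:** Choose any $x_0\in\mathbb R^n$. Create a stack containing only the *root* record, with $x=a=x_0$, $r=\mu^{-1/2}$, $M=0$, and zero counters.

**Repeat:**

1. If the root is on top, set its claim to $\exp(t/\Theta)$, where $t$ is the number of samples received so far.
2. Visit the top record.
3. After a descent or a store, push the successor and give it the weight of the action.
4. After a rejection, unless the root is on top, lower the weight of the top record by one. Delete that record if its weight reaches zero.

---

The records above the root are called *entries*. The estimate $\hat x_t$ is a weighted median of their points. For each entry, take the smallest closed ball centered at its point that contains entries carrying more than half of the total weight. Then $\hat x_t$ is the center of the smallest of these balls. If there are no entries, $\hat x_t=x_0$.

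### 3.2 Algorithm Convergence Properties

The only condition on the samples concerns the iteration at which the estimate is read.

**Assumption 2.** *At most $(1/2-\eta)t$ of the first $t$ samples are false.*

The condition need not hold at earlier iterations. In particular, false samples may arrive in one long burst at the beginning or at the end.

**Theorem 1.** *Let Assumption 1 hold, let $x_0\in\mathbb R^n$ and $\eta\in(0,1/2)$, and put*
$$T:=\frac{2\Theta}\eta=O\big(\eta^{-6}n\sqrt\kappa+\eta^{-7}\kappa\big),\qquad C_0:=20\big(2+|\ell(x_0)|+|\ell_*|\big),$$
*where the implied constant is absolute. At every iteration $t\ge T\ln C_0$ at which Assumption 2 holds, Algorithm 1 satisfies*
$$\|\hat x_t-\theta_*\|^2\le\frac{C_0}\mu\exp(-t/T).$$

The proof is in Section 4.4. The algorithm is tuned using only $n,\mu,L,\eta$.

The theorem also shows that the cost of false samples is additive. If there are at most $F$ of them in total, with $F$ unknown, then $\|\hat x_t-\theta_*\|\le\rho$ for all
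$$t\ \ge\ \max\left\{\frac{2F}{1-2\eta},\ \ T\ln\Big(C_0\max\Big\{1,\frac1{\mu\rho^2}\Big\}\Big)\right\}.\tag{7}$$

## 4 Analysis

Section 4.1 converts the balance of the samples into a balance of correct and incorrect actions. Section 4.2 shows that correct stores are rare unless the cost is already small. Section 4.3 bounds the weight of correct entries far from $\theta_*$, and Section 4.4 combines these facts. Assumption 1 is in force throughout.

**Remark 1.** Several tools are borrowed.

- Backtracking against errors comes from noisy computation and interactive coding [Feige et al., 1994, Schulman, 1996].
- The decoder is an approximate form of that of Welch and Berlekamp [1986], in the spirit of Arora and Khot [2003]. Confidences are used as in Forney [1966].
- The spectral estimate uses the upper barrier of Batson et al. [2012].
- Potentials combining a cost and a squared radius are standard in trust-region analysis [Chen et al., 2018]. The median rule goes back to Nemirovski and Yudin [1983].

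Acceleration by subspace minimization is also known [Nemirovski and Yudin, 1983, Drori and Taylor, 2020], and Peng et al. [2026] save cost samples by descending within a stored subspace. The main new step here is to probe in the spectral order of the memory. This forces every stored vector, including a false one, to satisfy the barrier condition.

### 4.1 Visit Analysis

For a visited record, let $R_*=(h(x),B_n^\top\nabla h(x))$ be the true report. An action of weight $k$, triggered by $R$, is *valid* if
$$\operatorname{dist}_k(R,R_*)\le3\xi,$$
and *invalid* otherwise. An entry is valid if the action that created it is valid.

**Lemma 2.** *A visit that has used $s$ samples satisfies*
$$\mathrm{bal}\le\frac{8s}q+\begin{cases}Kk&\text{if it ends with a valid action of weight }k,\\-Kk&\text{if it ends with an invalid action of weight }k,\\0&\text{if it ends without an action},\\3Kn&\text{if it is still in progress}.\end{cases}$$
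*In the first two cases, $s\ge Kk$.*

Thus, up to the term $8s/q$, causing an invalid action costs the adversary as much balance as a valid action of the same weight consumes.

**Lemma 3.** *The actions have the following properties.*

1. *A valid rejection occurs only at an unsound record.*
2. *Every valid entry is sound.*
3. *Every descent, valid or not, has $u'\le u-\delta k$. Every store, valid or not, has $u'\le u+2\omega$ and*
$$\|g_{1:k}\|\le2\sigma\sqrt k\qquad\text{for }k=1,\dots,n.\tag{8}$$

Appendices A.2 and A.3 prove these lemmas.

### 4.2 Memory Analysis

Fix an iteration $t$ and read the stack from bottom to top. Each entry is a successor of the record immediately below it. We split the entries into epochs $0,1,\dots$, assigning a closing entry to the epoch that it closes. The last epoch may be incomplete. All actions in one epoch use the same anchor $a$ and radius $r$.

An epoch has at most $qN$ stores. We call it *rich* if at least $N$ of them are valid.

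**Lemma 4.** *Every matrix computed in (6) has largest eigenvalue at most $N\mu^2r^2$. Consequently, every rich epoch contains a valid store made at a point $x$ with*
$$h(x)-\ell_*\le30\Delta.$$

Appendix A.4 contains the proof. This lemma is the source of acceleration: $N$ is of order $\sqrt\kappa+\kappa/n$ for fixed $\eta$, and a store has weight $n$.

### 4.3 Epoch Analysis

Let $u_j$ and $\Delta_j$ be the claim and scale with which epoch $j$ starts. Thus $\Delta_0=1$, and $u_0$ is the claim that the root had when the lowest entry was created. Define
$$\Phi_j=u_j-\ell_*+\Delta_j/8.$$
Given $\rho>0$, let $X_{\rm far}$ be the current total weight of the valid entries whose points are farther than $\rho/3$ from $\theta_*$.

**Lemma 5.** *Suppose that the stack has an entry, and that $Z\ge1$ satisfies*
$$11\Phi_0\le\exp(Z),\qquad18\Phi_0\le\mu\rho^2\exp(Z).$$
*Then $KX_{\rm far}\le(6t+\Theta Z)/q$.*

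The proof is in Appendix A.5. It uses no bound on the number of invalid entries.

### 4.4 Proof of Theorem 1

Let $X$ be the total weight of the valid entries minus that of the invalid entries. Initially $X=0$. Actions change it as follows.

- A descent or store of weight $k$ adds $k$ if valid and subtracts $k$ if invalid.
- An invalid rejection lowers $X$ by at most one.
- A valid rejection above the root raises $X$ by one. Indeed, by Lemma 3 the top entry is unsound and hence invalid.
- A valid rejection at the root leaves $X$ unchanged.

Consider a visit of the last kind that starts after $t'$ samples. By Lemma 3, $\exp(t'/\Theta)<\ell(x_0)\le C_0$, so $t'<t_0:=\Theta\ln C_0$. Each such visit uses at least $K$ samples. There are therefore at most $t_0/K+1$ of them.

Now fix $t$ as in the theorem. By Assumption 2, the total balance is at least $2\eta t$. Summing Lemma 2 over all visits, of which at most one is in progress, gives
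$$2\eta t\le KX+t_0+4Kn+8t/q.$$
Since $t\ge T\ln C_0$ and $\ln C_0>1$, we have $4Kn<\Theta\le t_0\le\eta t/2$. Using $q\ge24/\eta$, we obtain
$$KX>\eta t-8t/q\ge16t/q.\tag{9}$$
In particular, the stack has an entry.

Set
$$\rho^2=\frac{C_0}\mu\exp(-t/T),\qquad Z=\frac t\Theta+\frac tT.$$
Because $u_0\le\exp(t/\Theta)$, we have $\Phi_0\le C_0\exp(t/\Theta)/20$. Together with $C_0\le\exp(t/T)$, this verifies the hypotheses of Lemma 5. As $\Theta Z=(1+\eta/2)t\le2t$, that lemma yields
$$KX_{\rm far}\le8t/q.\tag{10}$$

The weight of the valid entries within $\rho/3$ of $\theta_*$, minus the weight of all other entries, equals $X-2X_{\rm far}$. By (9) and (10), this is positive. These nearby entries therefore carry more than half of the total weight.

A ball of radius $2\rho/3$ centered at any one of them contains them all. Hence the ball that defines $\hat x_t$ has radius at most $2\rho/3$. That ball also carries more than half of the weight, so it contains a nearby entry. The triangle inequality gives $\|\hat x_t-\theta_*\|\le\rho$. $\square$

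## 5 Sharpness and Limitations

Neither the fraction $1/2$ in Assumption 2 nor the leading factor $2$ multiplying $F$ in (7) can be improved.

**Proposition 1.** *For every deterministic method, every even $t$, and every $\rho>0$, there are a cost satisfying Assumption 1 and replies with at most $t/2$ false samples for which $\|\hat x_t-\theta_*\|\ge\rho$. For a randomized method, the same holds with probability at least $1/2$.*

*Proof.* Take $\bar\theta$ of norm $\rho$ and let $\ell_\pm(\theta)=\frac\mu2\|\theta\mp\bar\theta\|^2$. Answer the odd queries with $\ell_+$ and the even ones with $\ell_-$. For either cost, at most half of the samples are false. Every output is at distance at least $\rho$ from one of the minimizers $\pm\bar\theta$. So, for one of the two costs, this event has probability at least $1/2$. $\square$

For the rate, we recall Corollary 2.4 of Dorn et al. [2026]. Consider $L$-smooth $\mu$-strongly convex costs with a minimizer in the ball of radius $R$ about the origin, and let $0<\varepsilon\le\min\{\mu R^2,LR^2/32\}$. Any method that reaches cost gap $\varepsilon$ with probability $2/3$ on this class needs at least $n\min\{n,\sqrt\kappa\}/4096$ exact samples. For fixed $\eta$ and $\kappa\le n^2$, the second term in (7) is therefore optimal up to its logarithm, even when $F=0$.

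The result has the following limitations.

- For $\kappa\gg n^2$, the term $\kappa$ dominates, and methods designed for exact samples are faster. We do not know whether this term is necessary with false samples.
- The constants are large and the amplitudes are very small. The theorem concerns sample complexity in exact real arithmetic, and a sample with any nonzero error counts as false.
- Unlike the scheme of Carnevale and Notarstefano [2025], Algorithm 1 rotates its directions, varies its amplitude, and uses memory that grows with $t$.

## 6 Conclusions

One cost sample per iteration suffices for global linear convergence to the minimizer whenever exact samples hold a majority by a fixed margin. The time constant is $O(n\sqrt\kappa+\kappa)$, which matches the best error-free rate for $\kappa\le n^2$. Memory affects only the order of probing, so a false stored gradient does limited harm, while a false claim of descent can be undone.

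## A Technical Appendices

### A.1 Proof of Lemma 1

Put $\alpha_j=j/D$ and
$$\nu=\Big\lfloor\frac{D-m-1}2\Big\rfloor,\qquad\Gamma=(2D)^D,\qquad\Gamma_1=2^{D^2}\Gamma,\qquad\Gamma_2=\Gamma(\Gamma_1+2),$$
$$\epsilon=\min\Big\{1,\frac{\min\{\tau_v,\tau_g\}}{\Gamma_2Lm}\Big\},\qquad\zeta=Lm\epsilon^2.$$
Let $z^j$ be the $j$th sample of $h$, and define
$$p_*(\alpha)=h(x)+\epsilon\sum_{i=1}^m\langle\nabla h(x),b_i\rangle\alpha^i.$$
Since $\|d^j\|^2\le m$, every exact sample satisfies $|z^j-p_*(\alpha_j)|\le\zeta$.

We use the following interpolation bound. If a polynomial of degree less than $k\le D$ has absolute value at most $c$ at $k$ of the nodes, then its coefficient norm is at most $\Gamma c$. Indeed, each Lagrange basis polynomial has coefficient norm at most $(2D)^{k-1}$.

**The decoder.** Find a monic polynomial $A$ of degree $\nu$ and a polynomial $Q$ of degree at most $\nu+m$ such that
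$$\|A\|_1\le2^\nu,\qquad|Q(\alpha_j)-z^jA(\alpha_j)|\le\zeta\quad(j=1,\dots,D).$$
This is a linear feasibility problem. If it is infeasible, return the zero report and $w=0$.

Otherwise, let $p=\sum_{i=0}^mp_i\alpha^i$ be the quotient of $Q$ by $A$. Say that sample $j$ *agrees* if $|z^j-p(\alpha_j)|\le(\Gamma_1+1)\zeta$. With $G$ the number of agreeing samples, return
$$v=p_0,\qquad g_i=p_i/\epsilon\quad(i=1,\dots,m),\qquad w=\max\{0,2G-D\}.$$

If at least $m+1$ exact samples agree, the interpolation bound gives $\|p-p_*\|_1\le\Gamma_2\zeta$. By the choice of $\epsilon$, the report is then accurate.

Let $F$ be the number of false samples in the sweep, so $\mathrm{bal}=D-2F$.

**Case $F\le\nu$.** The program is feasible: take
$$A(\alpha)=\alpha^{\nu-F}\prod_{j\text{ false}}(\alpha-\alpha_j),\qquad Q=p_*A.$$
This $A$ vanishes at the false nodes, has $\|A\|_1\le2^\nu$, and is bounded by one in absolute value on $[0,1]$.

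Now consider any feasible pair. At each exact node, $|Q-p_*A|\le2^{\nu+1}\zeta$. There are at least $D-\nu\ge\nu+m+1$ such nodes, so
$$\|Q-p_*A\|_1\le2^{\nu+1}\Gamma\zeta.$$
The quotient of $Q-p_*A$ by $A$ is $p-p_*$. Long division takes $m+1$ steps. Each step outputs one coefficient of the current remainder and multiplies the norm of that remainder by at most $2^\nu$. Hence
$$\|p-p_*\|_1\le(m+1)2^{\nu(m+1)+1}\Gamma\zeta\le\Gamma_1\zeta.$$
All exact samples therefore agree. The report is accurate and $w\ge\mathrm{bal}$.

**Case $F>\nu$.** Here $F\ge(D-m)/2$, so $\mathrm{bal}\le m$. If $\chi w\ge0$, then (3) follows from $m=D/q$. Otherwise the report is inaccurate and $w>0$. At most $m$ exact samples agree, so
$$w\le2(F+m)-D=2m-\mathrm{bal},$$
which is (3). $\square$

### A.2 Proof of Lemma 2

Put $W_i=\sum_{j\le i}\chi_jw_j$. By Lemma 1, the balance of the first $i$ completed sweeps is at most $W_i+2s/q$. Scores never exceed the number of samples, so an action of weight $k$ requires $s\ge Kk$.

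For $k\le n$, the sweeps of dimension less than $k$ have total length at most
$$q^2\sum_{p\ge0:\,2^p<k}2^p\le2Kk/q.$$
We claim that
$$\text{if no accurate report is confirmed at level $k$ after sweep $i$, then }W_i\le Kk+4Kk/q.\tag{11}$$
If none of the first $i$ reports is both accurate and of dimension at least $k$, then $W_i\le2Kk/q$. Otherwise, let $R'$ be such a report. Every accurate report of dimension at least $k$ is within $2\xi$ of $R'$ and contributes $+w_j$ to $S_i(R',k)$. Every other report contributes at least $-w_j$. Hence $Kk>S_i(R',k)\ge W_i-4Kk/q$, proving (11).

**Valid action.** Suppose that $R$ triggers a valid action of weight $k$ after sweep $i$. Any accurate report $R'$ of dimension at least $k$ satisfies $\operatorname{dist}_k(R,R')\le4\xi$. The rejection and descent thresholds after sweep $i-1$ were lower by $4\xi\omega$ and $4\xi\sigma$, respectively, and the store rule has no such threshold. Had $R'$ been confirmed at level $k$ after sweep $i-1$, the visit would therefore have ended then. Thus (11) gives
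$$W_{i-1}\le Kk+4s/q.$$
The last sweep has length at most $2s/q$. For $i>q$, this holds because each of the preceding $q$ sweeps is at least half as long. For $i\le q$, the length is $q$, while $s\ge q^3$. Altogether,
$$\mathrm{bal}\le W_{i-1}+2s/q+2s/q\le Kk+8s/q.$$

**Invalid action.** Now $\operatorname{dist}_k(R,R_*)>3\xi$, so no accurate report is within $2\xi$ of $R$ at level $k$. Each report contributes at most $-\chi_jw_j$ to the score of $R$. Therefore $Kk\le S_i(R,k)\le-W_i$, and $\mathrm{bal}\le-Kk+2s/q$.

**Remaining cases.** If no rule applies after sweep $i$, no report is confirmed at level $n$. Then (11) gives $W_i\le2Kn$.

If the visit ends without an action, its last $K$ sweeps have dimension $n$. Hence $s\ge qKn$ and $\mathrm{bal}\le4s/q$.

If the visit is in progress, the unfinished sweep adds at most $qn\le Kn$ to the balance. Hence $\mathrm{bal}\le3Kn+2s/q$. $\square$

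### A.3 Proof of Lemma 3

Recall that $3\xi<4\xi i\le1$ for $1\le i\le H$.

For a valid rejection, $h(x)\ge v-3\xi\omega>u$. This proves part 1.

For a valid descent or store, $h(x)\le v+\omega$. A valid store therefore has $h(x')\le u'$. For a valid descent, the unit vector $d=B_kg_{1:k}/\|g_{1:k}\|$ satisfies
$$\langle\nabla h(x),d\rangle\ge\|g_{1:k}\|-3\xi\sigma\ge\sigma\sqrt k.$$
Since $\nabla h$ is $2L$-Lipschitz,
$$h(x')\le h(x)-\frac{\sigma^2k}{2L}+\frac{\sigma^2k}{4L}=h(x)-2\delta k\le u'.$$
Closing an epoch lowers the claim and the regularized cost at $x'$ by the same amount. This proves part 2.

A report that triggers a descent or store is confirmed at level 1 and did not trigger a rejection. Hence $v\le u+\omega$. The bounds on $u'$ follow from (5), (6), and $2\omega\le\delta$.

A report that triggers a store is confirmed at every level and did not trigger a descent. Hence $\|g_{1:k}\|<\sigma(\sqrt k+1)$ for all $k$, which gives (8). $\square$

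### A.4 Proof of Lemma 4

**The eigenvalue bound.** Put $\beta=8\sigma^2$. We show by induction on the number $c$ of stores in the epoch that, with $\lambda_c=2\beta(n+c)$,
$$M\prec\lambda_cI_n,\qquad\operatorname{tr}(\lambda_cI_n-M)^{-1}\le\frac1{2\beta}.\tag{12}$$
This holds for $c=0$, when $M=0$.

Let $\bar g=B_ng$ be the next stored vector. By (4) and (8), the ordered eigenvectors of the current matrix satisfy
$$\sum_{i\le k}\langle\bar g,e_i\rangle^2\le4\sigma^2(k+1)\le\beta k\qquad(k=1,\dots,n).$$
For any $\phi_1\ge\dots\ge\phi_n\ge\phi_{n+1}=0$, summation by parts gives
$$\sum_i\phi_i\langle\bar g,e_i\rangle^2\le\beta\sum_kk(\phi_k-\phi_{k+1})=\beta\sum_i\phi_i.$$
Let $P=(\lambda_{c+1}I_n-M)^{-1}$. The eigenvalues of $P$ and $P^2$ are positive and nonincreasing along $e_1,\dots,e_n$. Therefore
$$\bar g^\top P\bar g\le\beta\operatorname{tr}P\le\tfrac12,\qquad\bar g^\top P^2\bar g\le\beta\operatorname{tr}P^2.$$
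The first inequality gives $M+\bar g\bar g^\top\prec\lambda_{c+1}I_n$. By the Sherman–Morrison formula,
$$\operatorname{tr}(\lambda_{c+1}I_n-M-\bar g\bar g^\top)^{-1}=\operatorname{tr}P+\frac{\bar g^\top P^2\bar g}{1-\bar g^\top P\bar g}\le\operatorname{tr}P+2\beta\operatorname{tr}P^2.$$
The right side is at most $\operatorname{tr}(\lambda_cI_n-M)^{-1}$, because $\frac1{y+2\beta}+\frac{2\beta}{(y+2\beta)^2}\le\frac1y$ for $y>0$. This completes the induction.

We have $c\le qN$ and $\sigma^2=8\kappa\mu^2r^2/(nN)$. Since $N^2\ge256\kappa$ and $nN\ge256q\kappa$, it follows that
$$\lambda_c\le16\sigma^2(n+qN)=N\mu^2r^2\Big(\frac{128\kappa}{N^2}+\frac{128q\kappa}{nN}\Big)\le N\mu^2r^2.$$
The same parameter bounds give $\sigma\le\mu r$.

**Rich epochs.** The last matrix computed by (6) in the epoch is the sum of $\bar g\bar g^\top$ over its stores. Hence
$$\sum_{\text{valid stores}}\langle\bar g,a-\theta_*\rangle^2\le N\mu^2r^2\|a-\theta_*\|^2.$$
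There are at least $N$ terms, so some valid store has $|\langle\bar g,a-\theta_*\rangle|\le\mu r\|a-\theta_*\|$.

Let $x$ be its point and put $\varrho=\|x-\theta_*\|$. Validity gives $\|\bar g-\nabla h(x)\|\le\sigma\le\mu r$. As $\|x-a\|\le r$, we obtain
$$|\langle\nabla h(x),a-\theta_*\rangle|\le2\mu r(\varrho+r).$$
By (4) and the case $k=1$ of (8),
$$|\langle\nabla h(x),x-a\rangle|\le3\sigma r\le3\mu r^2.$$
Combining these bounds with $\nabla\ell(x)=\nabla h(x)-\mu(x-a)$ and (1) yields
$$\tfrac\mu2\varrho^2\le\ell(x)-\ell_*\le\langle\nabla\ell(x),x-\theta_*\rangle\le5\mu r^2+3\mu r\varrho.$$
Thus $\varrho\le(3+\sqrt{19})r<8r$ and $\ell(x)-\ell_*\le29\Delta$. The quadratic term in $h$ adds at most $\Delta/2$. $\square$

### A.5 Proof of Lemma 5

Assume $X_{\rm far}>0$, and let $J$ be the last epoch containing an entry counted in $X_{\rm far}$. The epochs $0,\dots,J-1$ are closed.

**Decrease of the potential.** By Lemma 3, only stores can raise the claim. In epoch $j$, their total effect is at most
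$$2\omega qN=\frac{\Delta_j}{32n}\le\frac{\Delta_j}{32}.\tag{13}$$

Suppose that epoch $j$ closes with an expansion. Then either its descents lower the claim by at least $\delta E=\Delta_j$, or moving the anchor lowers it by at least $\Delta_j/2$. As $\Delta_{j+1}=4\Delta_j$,
$$\Phi_{j+1}-\Phi_j\le\Big(\frac1{32}-\frac12+\frac38\Big)\Delta_j=-\frac3{32}\Delta_j.$$
For a contraction, $\Delta_{j+1}=\Delta_j/4$ and the change is at most $(\frac1{32}-\frac3{32})\Delta_j$. In both cases,
$$\Phi_{j+1}\le\Phi_j-\Delta_j/16.\tag{14}$$

Take a valid entry of epoch $J$ whose point $x$ is farther than $\rho/3$ from $\theta_*$. It is sound, so (1) and (13) give
$$\frac{\mu\rho^2}{18}<\ell(x)-\ell_*\le u_J-\ell_*+\frac{\Delta_J}{32}=\Phi_J-\frac3{32}\Delta_J.$$
Thus $\Phi_0\ge\dots\ge\Phi_J>0$. The hypotheses on $Z$ now imply
$$\Phi_0/\Phi_J\le\exp(Z),\qquad\Delta_J\le11\Phi_0\le\exp(Z).\tag{15}$$

**Number of rich epochs.** Let epoch $j<J$ be rich. The store supplied by Lemma 4 sets the claim to at most $h(x)+2\omega\le\ell_*+30\Delta_j+2\omega$. Accounting for the later stores as in (13), we get
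$$\Phi_{j+1}\le\Big(30+\frac1{32}+\frac12\Big)\Delta_j\le31\Delta_j.$$
Together with (14), this gives $\Phi_j\ge(1+1/496)\Phi_{j+1}$. By (15), at most $500Z$ of the epochs before $J$ are rich. Including epoch $J$, there are at most $501Z$.

**Number of all epochs.** An epoch closed by a contraction contains $qN$ stores. These were made by distinct visits, each of which used at least $Kn$ samples. The number of contractions is therefore at most $t/(qKE)$.

Before epoch $J$, the number of expansions minus the number of contractions is $\log_4\Delta_J$, which is at most $Z$ by (15). Hence
$$J+1\le\frac{2t}{qKE}+2Z.$$

**Total weight.** The weight of an entry never increases after its creation. In any epoch, the descents have total weight at most $E+n\le2E$. The valid stores have total weight at most $E$ if the epoch is not rich, and at most $qE$ if it is rich. Consequently,
$$KX_{\rm far}\le3KE(J+1)+501qKEZ\le\frac{6t}q+(6+501q)KEZ\le\frac{6t+\Theta Z}q.\qquad\square$$
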